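\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\te}{\tilde e}
\newcommand{\tr}{^{\mathsf T}}

\newtheorem{thm}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf
Tracking from Level Crossings: An Elementary Proof for Positive Real Loops with Quantized Output
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives an elementary proof of a theorem of Lohse, Castro, Salton and Fu on feedback loops whose output and periodic reference pass through the same uniform quantizer. The theorem states that the tracking error tends to zero if the direct path is a positive real system made of an internal model of the reference and stable modes, and if the level crossings of the reference satisfy a rank condition. The proof uses no Kalman--Yakubovich--Popov lemma, no Lyapunov function and no invariance principle. It rests on Parseval's identity, a scalar inequality for the quantizer and the intermediate value theorem. Arbitrary initial states, direct feedthrough and sliding solutions are covered.
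\end{abstract}

\section{Introduction}

The study of quantized feedback has moved from statistical models of rounding \cite{Widrow1961} to the question of how little information a controller needs. Answers include data rate bounds \cite{Nair2000} and coarsest stabilizing quantizers \cite{Elia2001}; a survey is given in \cite{Fu2024}.

In a positioning stage the quantizer is the encoder, and its step seems to limit the attainable precision. Lohse, Castro, Salton and Fu \cite[Theorem~1]{Lohse2024} observed that it need not. They quantize the reference as well as the output, and use a positive real loop made of an internal model and stable modes. A periodic reference whose level crossings satisfy a rank condition is then tracked with vanishing error.

The argument in \cite{Lohse2024} has three parts. A positive definite storage function is taken from the Kalman--Yakubovich--Popov (KYP) lemma. The quantized error is then declared to vanish in steady state. Finally, a uniqueness lemma identifies the steady state with the reference. The second part amounts to an invariance principle for a discontinuous, time-varying system, which is not stated or proved there. It cannot be skipped, because the quantized error itself need not tend to zero (Remark~\ref{rem:pulses}).

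The aim here is to remove both the KYP lemma and the invariance principle. A scalar inequality shows that the \emph{area} under the magnitude of the quantized error, taken over a period, tends to zero. The output must then reach the same levels as the reference at nearly the same instants, and this determines its coefficients by linear interpolation. No limit trajectory is constructed, and the state is not required to be bounded beforehand. The printed argument of \cite{Lohse2024} takes fewer lines because it leaves those two results to the reader. The proof below is written in full and needs only calculus and basic linear systems theory.

The theorem grew out of work by Salton and coauthors on macro-micro positioning and on discrete time loops, as recounted in \cite{Lohse2024}. Castro, Salton, Fu and Isidori \cite{Castro2024} treat nonlinear plants, also by passivity; our comparison of proofs is with \cite{Lohse2024} only. Passivity theorems for Lur'e inclusions such as \cite[Theorems~3.1 and~3.5]{Guiver2024} require dissipation at every nonzero error, which fails inside a quantization region. The loop, the rank condition and the use of monotonicity below all come from \cite{Lohse2024}. The energy bound is classical: it combines the Parseval argument for passivity \cite{Desoer1975} with steering from rest \cite{Willems1972}. Deducing convergence from a finite integral \cite{Byrnes1995} and recovering a signal from its crossings \cite{BarDavid1974} are also old ideas. What this paper adds is the route through inequality \eqref{eq:key} and Lemma~\ref{lem:cross}. Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:LT} checks its hypotheses for Lissajous trajectories.

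\section{The Artificially Quantized Loop}
\label{sec:theory}

Given $\Delta>0$, the uniform quantizer is
\begin{equation*}
q(z):=i\Delta\quad\text{for }(i-\tfrac12)\Delta\le z<(i+\tfrac12)\Delta,\ \ i\in\mathbb{Z}.
\end{equation*}
Its jump points $(i+\frac12)\Delta$ will be called \emph{levels}. Let $H(s)$ be the product of the controller and the plant. As in \cite{Lohse2024}, $H$ is real, rational and proper, and is represented by a minimal realization $(A,B,C,D)$. For a reference $r$, the loop is
\begin{equation}\label{eq:loop}
\dot x=Ax+B\te,\quad y=Cx+D\te,\quad \te=q(r)-q(y),
\end{equation}
and the tracking error is $e:=r-y$.

A \emph{solution} is defined on $[0,\infty)$, with $x$ locally absolutely continuous and $\te$ measurable. It satisfies the differential equation almost everywhere and the other two equations everywhere. Whenever the output lies on a level, we allow its quantized value to be any number between the two adjacent values of $q$, ends included. This admits sliding motions in addition to ordinary solutions.

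Let $d(t)$ be the distance from $r(t)$ to the nearest level. The quantizer is monotone, satisfies $|q(z)-z|\le\Delta/2$, is constant between levels and jumps by $\Delta$ at each of them. Hence:
\begin{enumerate}
\item[Q1.] $\te e\ge0$ and $|\te|\le|e|+\Delta$;
\item[Q2.] $\te=0$ if $|e|<d$;
\item[Q3.] $|\te|\ge\Delta$ if a level lies strictly between $r$ and $y$.
\end{enumerate}

\subsection{The Reference and Its Crossings}

Let $\omega_1,\dots,\omega_m>0$ be distinct, let $\delta_0\in\{0,1\}$ and put $n:=2m+\delta_0$. The reference is a nonconstant signal of period $T$ of the form $r(t)=\phi(t)\rho$, where $\rho\in\R^n$ and
\begin{equation*}
\phi(t):=[\,1\ \ \sin\omega_1t\ \ \cos\omega_1t\ \cdots\ \sin\omega_mt\ \ \cos\omega_mt\,].
\end{equation*}
The entry $1$ is omitted if $\delta_0=0$. Since $r$ is bounded, analytic and nonconstant, $d$ has finitely many zeros per period.

A \emph{crossing} is an instant at which $r$ passes from one side of a level to the other. Let $t_1,\dots,t_p$ be the crossings in $[0,T)$. The rank condition is
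\begin{equation}\label{eq:rank}
\operatorname{rank}\M=n,\qquad
\M:=\begin{bmatrix}\phi(t_1)\\ \vdots\\ \phi(t_p)\end{bmatrix}.
\end{equation}
This is the hypothesis of the Reference Lemma of \cite{Lohse2024}. The column of ones is kept there even if $\delta_0=0$, which can only make the hypothesis stronger.

\begin{lem}[Crossings]\label{lem:cross}
Assume \eqref{eq:rank}. For $k\ge1$, let $\rho_k\in\R^n$, let $y_k$ be a signal on $[-T,T]$ and put $\te_k:=q(r)-q(y_k)$. Suppose that, as $k\to\infty$,
\begin{gather}
\mu_k:=\int_{-T}^{T}|\te_k|\,dt\to0,\label{eq:area}\\
y_k-D\te_k-\phi\rho_k\to0\quad\text{uniformly}.\label{eq:shape}
\end{gather}
Then $\rho_k\to\rho$.
\end{lem}

\textbf{Proof:} Fix a crossing $t_l$, with level $b=r(t_l)$, and let $k$ be large. On each of the two open intervals of length $h_k:=\sqrt{\mu_k}+1/k$ adjacent to $t_l$, the mean of $|\te_k|$ is at most $h_k$. So there are instants $\alpha_k,\beta_k\to t_l$ with
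\begin{equation*}
r(\alpha_k)<b<r(\beta_k),\qquad \te_k(\alpha_k),\ \te_k(\beta_k)\to0.
\end{equation*}
By Q3, $y_k(\alpha_k)\le b\le y_k(\beta_k)$, and \eqref{eq:shape} gives
\begin{equation*}
\phi(\alpha_k)\rho_k\le b+o(1),\qquad \phi(\beta_k)\rho_k\ge b-o(1).
\end{equation*}
By the intermediate value theorem, some $t_{lk}$ in the closed interval between $\alpha_k$ and $\beta_k$ satisfies $\phi(t_{lk})\rho_k=b+o(1)$.

Stack the rows $\phi(t_{1k}),\dots,\phi(t_{pk})$ into a matrix $\M_k$. Then $\M_k\to\M$ and $\M_k\rho_k\to\M\rho$. By \eqref{eq:rank},
\begin{equation*}
\rho_k=(\M_k\tr\M_k)^{-1}\M_k\tr(\M_k\rho_k)\to\rho.\tag*{$\square$}
\end{equation*}

\subsection{Asymptotic Tracking}

We can now prove Theorem~1 of \cite{Lohse2024}.

\begin{thm}\label{thm:main}
Let the periodic reference $r=\phi\rho$ satisfy \eqref{eq:rank}, and let $H(s)$ have the following properties:
\begin{enumerate}
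\item[$i$.] $s=0$ is a simple pole if $\delta_0=1$;
\item[$ii$.] $s=\pm j\omega_i$ are simple poles for $i=1,\dots,m$;
\item[$iii$.] every other pole has negative real part;
\item[$iv$.] $H$ is positive real, that is, $\mathrm{Re}\,H(s)\ge0$ for $\mathrm{Re}\,s>0$.
\end{enumerate}
Then $e(t)\to0$ as $t\to\infty$ along every solution of \eqref{eq:loop}.
\end{thm}

\textbf{Proof:} We have $r-Cx=e+D\te$, and $D=H(+\infty)\ge0$. So Q1 gives $|e|\le|r-Cx|$. Thus $\te$ is locally bounded, and it suffices to show that $r-Cx\to0$.

By $i$--$iii$ and minimality, we may split $x=(x_o,x_s)$ with $A=\mathrm{diag}(A_o,A_s)$, where $A_s$ is Hurwitz and $A_o$ carries the $n$ simple poles on the imaginary axis. The free outputs of $x_o$ have the form $\phi\bar\rho$. By observability they fill a space of dimension $n$, so $r$ is one of them.

\emph{Step 1: the integral of $\te e$ is finite.} Since $r$ is a free output, $-e=y-r$ is the response of $H$ to $\te$ from some initial state. By controllability, a continuous input on $[-1,0]$ steers the system from rest to that state. Let $u$ be this input, followed by $\te$ on $[0,\tau]$ and by zero afterwards. Let $\hat u$ be its Laplace transform and $v$ the response from rest, so that $v=-e$ on $[0,\tau]$. On the line $s=\sigma+j\omega$, $\sigma>0$, Parseval's identity and $iv$ give
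\begin{equation*}
\int_{-1}^{\tau}\!\exp(-2\sigma t)\,uv\,dt
=\frac1{2\pi}\int_{\R}\mathrm{Re}\,H(s)\,|\hat u(s)|^2d\omega\ge0.
\end{equation*}
Letting $\sigma\to0$ yields $\int_0^\tau\te e\,dt\le\int_{-1}^0uv\,dt$, a bound independent of $\tau$. So the nonnegative function $\te e$ is integrable on $[0,\infty)$.

\emph{Step 2: the area of $|\te|$ per period tends to zero.} For $0<\varepsilon\le\Delta$,
\begin{equation}\label{eq:key}
|\te|\ \le\ \frac{\te e}{\varepsilon}+2\Delta\,\mathbf 1_{\{d<\varepsilon\}}.
\end{equation}
Indeed, if $|e|\ge\varepsilon$, the first term suffices. If $|e|<\varepsilon$, then $|\te|\le2\Delta$ by Q1, and $\te=0$ unless $d<\varepsilon$ by Q2.

Put $y_k(t):=y(kT+t)$ for $|t|\le T$. Since $r$ is periodic, $\te_k(t)=\te(kT+t)$. Integrating \eqref{eq:key} over $[kT-T,kT+T]$ and using Step~1, we get
\begin{equation*}
\limsup_{k\to\infty}\mu_k\le2\Delta\operatorname{meas}\{t\in[-T,T]:d(t)<\varepsilon\}.
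\end{equation*}
As $\varepsilon\to0$ these sets decrease to a finite set, so \eqref{eq:area} holds.

\emph{Step 3: interpolation.} By variation of constants,
\begin{equation*}
x(kT+t)=\exp(At)\,x(kT)+O(\mu_k)
\end{equation*}
uniformly for $|t|\le T$. At $t=T$ this shows that $x_s(kT)$ obeys an exponentially stable linear recursion with vanishing input. Hence $x_s(kT)\to0$. Writing $\phi\rho_k$ for the free output from $x_o(kT)$, we obtain
\begin{equation*}
Cx(kT+t)=\phi(t)\rho_k+o(1)
\end{equation*}
uniformly for $|t|\le T$, which is \eqref{eq:shape}. Lemma~\ref{lem:cross} gives $\rho_k\to\rho$. Since $r(kT+t)=\phi(t)\rho$, it follows that $r-Cx\to0$. \hfill$\square$

\subsection{Comments on the Statement}

The following remarks are not used in the proof.

\begin{Remark}
With sliding admitted, a solution exists from every initial state. For $D=0$, the loop is an upper semicontinuous inclusion with nonempty compact convex values, linear growth and piecewise constant forcing $q(r)$. Such inclusions have global solutions \cite{Filippov1988}. For $D>0$, the relation $y+Dq(y)=Cx+Dq(r)$ determines $y$, and hence $\te$, as a globally Lipschitz function of $x$ and $q(r)$.
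\end{Remark}

\begin{Remark}
The reference may cross a level with zero slope, and it may also touch levels without crossing them. Touches must not be counted in \eqref{eq:rank}. For example, let $H(s)=1/s+s/(s^2+1)$ and $r=\Delta/2+\Delta\sin t$. Counting touches would give rank three. Yet the free output $y=\Delta/2+(\Delta/2)\sin t$ has $\te=0$ almost everywhere, so it solves \eqref{eq:loop} without approaching $r$.
\end{Remark}

\begin{Remark}\label{rem:pulses}
Property \eqref{eq:area} cannot be improved to $\te(t)\to0$. Take $\Delta=1$, $\delta_0=0$, $r=\sin t$ and $H(s)=\kappa s/(s^2+1)$ with $\kappa=1/40$. Then $e=\phi\eta$ with $\dot\eta=-\kappa\phi\tr\te$, and $|\eta|$ is nonincreasing by Q1. Let $0<|\eta(0)|\le1/10$. The output then crosses the levels $\pm\frac12$ at nonzero speed, so the solution is an ordinary one, with integer-valued $\te$.

If $\te\to0$, then $\eta$ is eventually constant, and Theorem~\ref{thm:main} gives $\eta(\tau)=0$ for some $\tau$. Let $K$ be the maximum of $|\eta|$ on $I=[\tau-2\pi,\tau]\cap[0,\infty)$. If $K\le\frac14$, then $|\te|\le\mathbf 1_{\{d\le K\}}$ on $I$, and $I\cap\{d\le K\}$ has measure at most $13K$. If $K>\frac14$, then $|\te|\le K+1\le5K$ on $I$. In both cases
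\begin{equation*}
K\le\kappa\int_I|\te|\,dt\le32\kappa K,
\end{equation*}
so $K=0$. Repeating this backwards gives $\eta(0)=0$, a contradiction. Thus pulses of full height recur forever, although their area per period tends to zero.
\end{Remark}

\section{Application to Lissajous Trajectories}
\label{sec:LT}

In a Lissajous scan each axis follows a reference
\begin{equation*}
r(t)=c+a\cos\omega t,\qquad a>0,
\end{equation*}
and we take $m=\delta_0=1$. Every level in $(c-a,c+a)$ is crossed twice per period. Distinct crossings give distinct points $(\sin\omega t_l,\cos\omega t_l)$ of a circle, and no three such points are collinear. So \eqref{eq:rank} holds exactly when $(c-a,c+a)$ contains at least two levels. This is true for every center if $a>\Delta$. It is also true for $a=\Delta$ and $c\in\Delta\mathbb{Z}$, the case simulated in \cite{Lohse2024}.

The direct path proposed there has the form
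\begin{equation*}
H(s)=\frac{k_1}{s}+\frac{k_2s}{s^2+\omega^2}+\frac{k_3}{s+\lambda},\qquad k_1,k_2,k_3,\lambda>0.
\end{equation*}
Each term is positive real, so $i$--$iv$ hold. For two decoupled axes of this form, each with a reference that crosses at least two levels, Theorem~\ref{thm:main} shows that the Euclidean tracking error tends to zero. The simulated controllers of \cite{Lohse2024} carry an additional fast pole. It raises the relative degree of $H$ to two, so that implementation lies outside the theorem, both there and here.

\section{CONCLUSION}

The tracking theorem of \cite{Lohse2024} has been proved under its original hypotheses without a storage function or a passage to steady state. Positive realness bounds the integral of $\te e$, inequality \eqref{eq:key} makes the area of $|\te|$ per period vanish, and the level crossings then fix the output by interpolation. Positive realness enters only through that integral bound and the sign of $D$, so any other hypothesis that supplies these two facts could take its place.

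\end{document}
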